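\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Exact Matching in Correlated Networks with Node Attributes via a Weighted Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the alignment of two networks that share a hidden community structure and have correlated edges and correlated Gaussian attributes. Yang and Chung showed that exact matching is possible once the sum of an edge signal and an attribute signal exceeds $(1+\epsilon)\log n$. Their proof combines the theory of $k$-core matching with a cycle-by-cycle analysis of Gaussian mixtures. We give a short, self-contained proof consisting of one Gaussian integral, one counting estimate, and a union bound with a weight on each node. It needs no assumption on the attribute dimension or on the separation of the community means, and it allows edge probabilities up to a small constant. A separate second-moment argument shows that the threshold is sharp in every dimension. Together these results confirm the matching threshold conjectured by Yang and Chung, and their guarantees for community recovery follow under weaker hypotheses.
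\end{abstract}

\section{Introduction}

Community recovery is the task of finding the hidden groups among the nodes of a network. In the Stochastic Block Model (SBM) \cite{HLL83}, the only evidence is the edge set. In the contextual SBM, each node also carries a Gaussian attribute whose mean depends on its group, and the two kinds of evidence add up \cite{AFW22}.

A second, correlated network on the same nodes supplies more evidence of both kinds. If it is anonymized, however, the two networks must be aligned before they can be merged. R\'acz and Sridhar \cite{RS21} carried out this program for SBMs, and Yang and Chung \cite{YC25} for contextual SBMs. The main theorem of the latter work, \cite[Theorem 5]{YC25}, gives a condition for exact alignment. Improved community recovery then follows by applying a single-network result to the merged data. The purpose of this paper is to give an elementary proof of that theorem.

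\subsection{Models}

Both models below are from \cite{YC25}. All parameters may depend on $n$.

\subsubsection{Correlated Gaussian Mixture Models}
Given labels $\sigma\in\{\pm1\}^n$, a vector $\mu\in\R^d$ and $\rho\in[0,1]$, let
\[
x_i=\sigma_i\mu+z_i,\qquad y_i'=\sigma_i\mu+\rho z_i+\sqrt{1-\rho^2}\,w_i\qquad(i\in[n]),
\]
where all $z_i,w_i$ are independent $\mathcal N(0,I_d)$ vectors. Draw an independent uniform permutation $\pi_*\in S_n$ and put $y_{\pi_*(i)}=y_i'$. We observe $X=(x_i)$ and $Y=(y_i)$, and write $(X,Y)\sim\mathrm{CGMMs}(n,\mu,d,\rho)$.

\subsubsection{Correlated Contextual Stochastic Block Models}
Now let the labels be independent and uniform, and let $\mu$ be independent of them and uniform on $\{\|\mu\|^2=R\}$. Given the labels, a parent graph contains each pair $e=\{i,j\}$ independently with probability $p_e$, where $p_e=p$ if $\sigma_i=\sigma_j$ and $p_e=q\le p$ otherwise. Two independent subsamples, each keeping every edge independently with probability $s$, have edge indicators $A_e$ and $B'_e$. The attributes and $\pi_*$ are generated as above, using fresh randomness, and $B_{\pi_*(e)}=B'_e$. We observe $G_1=(A,X)$ and $G_2=(B,Y)$, and write $(G_1,G_2)\sim\mathrm{CCSBMs}(n,p,q,s;R,d,\rho)$.

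The edge signal and the attribute signal are
\[
D:=ns^2\,\frac{p+q}{2}\qquad\text{and}\qquad J:=\frac d4\log\frac1{1-\rho^2}.
\]
If $\rho=1$, then $y_{\pi_*(i)}=x_i$ and the $x_i$ are almost surely distinct, so matching is trivial. We assume $\rho<1$ from now on.

\subsection{Prior Works}

\subsubsection{Matching Correlated Random Graphs}
Without attributes, exact matching of sparse graphs has its threshold at $D=\log n$. See \cite{CK16,CK17,WXY22} for Erd\H{o}s--R\'enyi graphs and \cite{RS21} for SBMs. The $k$-core estimator of Cullina, Kiyavash, Mittal and Poor \cite{CKMP19}, developed further in \cite{GRS22,RS23}, finds an error-free partial matching below this threshold.

\subsubsection{Database Alignment}
Without edges or communities, Dai, Cullina and Kiyavash \cite{DCK19} proved that $J\ge\log n+\omega(1)$ suffices. Kunisky and Niles-Weed \cite{KN22} analyzed the minimum-distance estimator through augmenting cycles and their Laplacians. Converse bounds appear in \cite{DCK19,WWXY22}.

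\subsubsection{Attributed Graph Matching}
Yang and Chung \cite{YC24,YC25} match a $k$-core using the edges, and then match the remaining nodes using the attributes. In \cite{YC25}, the first stage relies on correctness results from \cite{GRS22,RS23} and on a core-size bound obtained by \L uczak's expansion argument \cite{Luc91}. The second stage relies on the cycle estimates of \cite{KN22}, noncentral chi-squared tails, and two good events that control the community means. These events require
\begin{equation}\label{eq:side}
\|\mu\|^2\ge2\log n+\omega(1)\quad\text{or}\quad d=\omega(\log n).
\end{equation}

Estimators that optimize one combined score have been analyzed in models without communities. Zhang et al.\ \cite{ZWWW21} treat binary attributes. Huang, Tian and Yang \cite{HTY26} and Ahmad Yarandi and Ganassali \cite{AG26} treat Gaussian edge weights with centered attributes, and reach the sharp constant for $d=\omega(\log n)$. None of these results covers the models above.

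\subsection{Our Contributions}

We also use one combined score. Put $t:=\frac{\rho}{2(1-\rho^2)}$ and
\[
N(\pi):=\sum_e A_eB_{\pi(e)},\qquad T(\pi):=t\sum_{i=1}^n\langle x_i,y_{\pi(i)}\rangle .
\]
For a constant $\theta>0$, our estimator is
\begin{equation}\label{eq:est}
\hat\pi_\theta\in\argmax_{\pi\in S_n}\ \bigl\{2\theta N(\pi)+T(\pi)\bigr\}.
\end{equation}
Its analysis rests on two observations which, to our knowledge, are new in this setting.
\begin{enumerate}
\item The exponential moment bound for centered attributes remains true for \emph{arbitrary} node means. This removes the good events, and \eqref{eq:side} with them.
\item Given the graphs, the chance that a permutation beats the truth is at most a product of weights, one for each node it misplaces. The union bound is then a geometric series in the total weight. This removes the $k$-core and the two stages, and it treats small and large errors alike.
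\end{enumerate}
Other ingredients are borrowed. The value of $t$, and the bound on a determinant through its trace and spectral range, come from \cite{DCK19}. The fact that misplaced nodes create few common edges underlies $k$-core matching \cite{CKMP19,GRS22,RS23}; we prove the version we need by direct counting.

The whole proof of the main theorem is in Sections~\ref{sec:pf1} and~\ref{sec:pf2} and uses no outside result. Table~\ref{tab} compares the hypotheses. We also include a converse for matching, which the main proof does not use. We do not revisit the converses for community recovery in \cite{YC25}.

\begin{table}[t]
\centering
\caption{Sufficient conditions for exact matching}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Model & Signal & Further hypotheses\\
\midrule
\cite[Theorem 1]{YC25} & CGMMs & $J\ge\log n+\omega(1)$ & $\|\mu\|^2\ge2\log n+\omega(1)$\\
\cite[Theorem 1]{YC25} & CGMMs & $J\ge(1+\epsilon)\log n$ & $d=\omega(\log n)$\\
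Theorem~\ref{thm:gmm} & CGMMs & $J\ge\log n+\omega(1)$ & none\\
\midrule
\cite[Theorem 5]{YC25} & CCSBMs & $D+J\ge(1+\epsilon)\log n$ & \eqref{eq:side}, $q=\Theta(p)$, $p=O(\e^{-(\log\log n)^3})$\\
Theorem~\ref{thm:main} & CCSBMs & $D+J\ge(1+\epsilon)\log n$ & $p\le p_0(\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

The letter $e$ denotes an unordered pair of distinct nodes, and $\pi(\{i,j\})=\{\pi(i),\pi(j)\}$. Euler's number is $\e$. Let $M(\pi):=\{i:\pi(i)\ne i\}$. At most $n^m$ permutations have $|M(\pi)|=m$, and none has $|M(\pi)|=1$. The \emph{intersection graph} $H$ has edge set $\{e:A_eB'_e=1\}$. In the achievability proofs we relabel so that $\pi_*=\id$, and we count a tie with the true permutation as an error.

\section{Correlated Gaussian Mixture Models}

\subsection{Exact Matching}

\begin{theorem}[Achievability for Exact Matching]\label{thm:gmm}
Let $(X,Y)\sim\mathrm{CGMMs}(n,\mu,d,\rho)$, with any $\mu$ and any labels. If $J\ge\log n+\omega(1)$, then with high probability $\pi_*$ is the unique minimizer of $\sum_i\|x_i-y_{\pi(i)}\|^2$.
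\end{theorem}

This contains both cases of \cite[Theorem 1]{YC25}, for the same estimator.

\subsection{Exact Community Recovery}

As usual, labels are recovered up to a global sign.

\begin{corollary}[Achievability for Exact Community Recovery]\label{cor:gmm}
Under the hypotheses of Theorem~\ref{thm:gmm}, the labels can be recovered with high probability if, for some constant $\epsilon>0$,
\[
\frac{2\|\mu\|^2}{1+\rho}\ge(1+\epsilon)\Bigl(1+\sqrt{1+\tfrac{2d}{n\log n}}\Bigr)\log n .
\]
\end{corollary}

\section{Correlated Contextual Stochastic Block Models}

\subsection{Exact Matching}

The following is the main theorem.

\begin{theorem}[Achievability for Exact Matching]\label{thm:main}
For every $\epsilon>0$ there are constants $\theta,p_0,C>0$, depending only on $\epsilon$, with the following property. Let $(G_1,G_2)\sim\mathrm{CCSBMs}(n,p,q,s;R,d,\rho)$ with $n\ge2$, $p\le p_0$ and
\begin{equation}\label{eq:cond}
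ns^2\,\frac{p+q}{2}+\frac d4\log\frac1{1-\rho^2}\ge(1+\epsilon)\log n .
\end{equation}
Then the estimator \eqref{eq:est} satisfies $\P(\hat\pi_\theta\ne\pi_*)\le Cn^{-\epsilon/2}+2n^{-2}$.
\end{theorem}

\begin{remark}[Comparison with the Original Statement]
Theorem 5 of \cite{YC25} asserts that some estimator succeeds with high probability under \eqref{eq:cond} and the further hypotheses in Table~\ref{tab}. Those hypotheses force $p\to0$, so Theorem~\ref{thm:main} implies it in full.
\end{remark}

\begin{theorem}[Impossibility for Exact Matching]\label{thm:imp}
Let $(G_1,G_2)\sim\mathrm{CCSBMs}(n,p,q,s;R,d,\rho)$. If
\begin{equation}\label{eq:imp}
D+J\le\log n-\log(1+d\rho^2)-\omega(1),
\end{equation}
then every estimator satisfies $\P(\hat\pi=\pi_*)=o(1)$. The same holds for CGMMs, with $D=0$.
\end{theorem}

\begin{remark}[Sharpness in Every Dimension]
Since $d\rho^2\le4J$, condition \eqref{eq:imp} holds whenever $D+J\le(1-\epsilon)\log n$. Since $1+d\rho^2\le2d$, it also holds whenever $D+J\le\log n-\log d-\omega(1)$. Thus Theorem~\ref{thm:imp} contains \cite[Theorem 6]{YC25}. For $p=o(1)$, the first-order threshold is $D+J=\log n$ for all $d$ and $R$, as conjectured in the first open problem of \cite{YC25}.
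\end{remark}

\subsection{Exact Community Recovery}

\begin{corollary}[Achievability for Exact Community Recovery]\label{cor:csbm}
Fix constants $a>b>0$, $c'>0$ and $s\in(0,1]$, and put $R':=2R/(1+\rho)$. Suppose that
\[
p=\frac{a\log n}{n},\qquad q=\frac{b\log n}{n},\qquad \frac{R'^2}{R'+d/n}=c'\log n .
\]
If \eqref{eq:cond} holds for a constant $\epsilon>0$ and $(2s-s^2)(\sqrt a-\sqrt b)^2+c'>2$, then the labels can be recovered from $(G_1,G_2)$ with high probability.
\end{corollary}

Corollaries~\ref{cor:gmm} and~\ref{cor:csbm} are Theorems 3 and 7 of \cite{YC25} without hypothesis \eqref{eq:side}.

\section{Outline of the Proof}

\subsection{Proof Sketch of Theorem~\ref{thm:gmm}}

We show that $\E\,\e^{T(\pi)-T(\id)}\le\e^{-J|M(\pi)|}$ and sum over $\pi$. Integrating out the noise in $Y$ leaves a quadratic form in $X$ and a linear term caused by the means. Completing the square absorbs the linear term at the price of a factor that is at most one.

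\subsection{Proof Sketch of Theorem~\ref{thm:main}}

A permutation loses nearly all edges of $H$ at the nodes it misplaces. It gains at most $3k$ accidental common edges per misplaced node, where $k$ is a small fraction of $D+J$. Misplacing node $i$ therefore costs a factor of roughly $u_i\approx\e^{-\theta\deg_H(i)-J}$. Given the graphs, the error probability is at most $\sum_{m\ge2}U^m$, where $U=\sum_iu_i$. For large $\theta$, the mean of $U$ is roughly $n\e^{-D-J}$, which is small under \eqref{eq:cond}.

\begin{remark}[Order of Summation]
It matters that we sum over permutations before averaging over the graphs. In the opposite order, rare graphs with very few edges inflate the terms in which most nodes are misplaced, and those terms need separate treatment. In our order only the first moment of $U$ is needed, and it depends only on the degree of a single node.
\end{remark}

\section{Discussion and Open Problems}

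\subsubsection{More communities}
The proof of Theorem~\ref{thm:main} also applies to any fixed number $r$ of equally likely communities with arbitrary mean vectors. One takes $D=ns^2(p+(r-1)q)/r$, uses $nps^2\le rD$, and multiplies $p_0$ by $2/r$.

\subsubsection{Remaining questions}
Like the $k$-core estimator, \eqref{eq:est} is defined by an exhaustive search, so it gives no efficient algorithm. Our results also leave open the exact second-order term of the matching threshold, and the limits of community recovery below that threshold.

\section{Proof of Theorem~\ref{thm:gmm}:\\ Achievability of Exact Matching in Correlated Gaussian Mixture Models}\label{sec:pf1}

\begin{lemma}\label{lem:gauss}
Let $x_i=v_i+z_i$ and $y_i=v_i+\rho z_i+\sqrt{1-\rho^2}\,w_i$, where $v_1,\dots,v_n\in\R^d$ are arbitrary fixed vectors. If $|M(\pi)|=m$, then
\[
\E\,\e^{T(\pi)-T(\id)}\le\e^{-mJ}.
\]
\end{lemma}

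\begin{IEEEproof}
The expectation factorizes over the $d$ coordinates, so we may take $d=1$ and regard $x,y,v,w$ as vectors in $\R^n$. Let $P$ be the permutation matrix with $(Py)_i=y_{\pi(i)}$, and let $Q=I-P$. Since $P$ is orthogonal,
\[
L:=Q+Q^\top=QQ^\top=Q^\top Q .
\]
The eigenvalues $\lambda_j$ of $L$ lie in $[0,4]$ and sum to $\operatorname{tr}L=2m$. Put
\[
\alpha:=t^2(1-\rho^2)=\frac{t\rho}{2}=\frac{\rho^2}{4(1-\rho^2)},\qquad \beta:=t(1-\rho)=\frac{\rho}{2(1+\rho)}\in[0,1].
\]

We have $T(\pi)-T(\id)=-t\,x^\top Qy$ and $y=\rho x+(1-\rho)v+\sqrt{1-\rho^2}\,w$. Integrating over $w$ and using $x^\top Qx=\frac12x^\top Lx$ gives
\[
\E\bigl[\e^{-t x^\top Qy}\,\big|\,x\bigr]
=\exp\Bigl(-t\rho\,x^\top Qx-\beta\,x^\top Qv+\frac\alpha2\|Q^\top x\|^2\Bigr)
=\exp\Bigl(-\frac\alpha2x^\top Lx-\beta\,x^\top Qv\Bigr).
\]
By completing the square, $\e^{-\beta x^\top Qv}$ times the $\mathcal N(v,I)$ density equals the $\mathcal N(v-\beta Qv,I)$ density times the constant
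\[
\exp\Bigl(-\beta\,v^\top Qv+\frac{\beta^2}{2}\|Qv\|^2\Bigr)=\exp\Bigl(-\frac{\beta(1-\beta)}{2}\,v^\top Lv\Bigr)\le1 .
\]
Let $\tilde x\sim\mathcal N(v-\beta Qv,I)$. In an orthonormal eigenbasis of $L$, its coordinates are independent Gaussians of variance one. Hence
\[
\E\,\e^{-t x^\top Qy}\le\E\,\e^{-\frac\alpha2\tilde x^\top L\tilde x}
\stackrel{(a)}{\le}\prod_j(1+\alpha\lambda_j)^{-1/2}
\stackrel{(b)}{\le}\prod_j(1+4\alpha)^{-\lambda_j/8}
=(1-\rho^2)^{m/4}.
\]
Here $(a)$ is the one-dimensional integral \eqref{eq:int}, and $(b)$ is concavity of $\lambda\mapsto\log(1+\alpha\lambda)$ on $[0,4]$. The last step uses $1+4\alpha=1/(1-\rho^2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:gmm}]
The hypothesis forces $t>0$, so minimizing the total squared distance is the same as maximizing $T$. By Markov's inequality and Lemma~\ref{lem:gauss} with $v_i=\sigma_i\mu$, the probability that some $\pi\ne\id$ has $T(\pi)\ge T(\id)$ is at most $\sum_{m\ge2}(n\e^{-J})^m=o(1)$.
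\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}:\\ Achievability of Exact Matching in Correlated Contextual Stochastic Block Models}\label{sec:pf2}

\begin{lemma}\label{lem:edges}
Let $k$ be a positive integer with $(3np^2s^2/k)^k\le n^{-2}$. With probability at least $1-2n^{-2}$,
\begin{equation}\label{eq:edges}
2\bigl(N(\pi)-N(\id)\bigr)\le\sum_{i\in M(\pi)}\bigl(6k+1-\deg_H(i)\bigr)\qquad\text{for all }\pi\in S_n .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $\pi$ with $|M(\pi)|=m\ge2$. Call a pair $e$ \emph{moved} if $\pi(e)\ne e$; there are at most $mn$ such pairs. The other pairs cancel in the difference, so $N(\pi)-N(\id)=N^+-N^-$, where $N^+$ counts the moved pairs with $A_eB_{\pi(e)}=1$ and $N^-$ counts the moved edges of $H$. If $i\in M(\pi)$, then every pair containing $i$ is moved, except possibly $\{i,\pi(i)\}$. Therefore
\[
2N^-\ge\sum_{i\in M(\pi)}\bigl(\deg_H(i)-1\bigr),
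\]
and the inequality in \eqref{eq:edges} holds for $\pi$ unless $N^+>3km$.

Suppose that $N^+>3km$. Among the pairs counted by $N^+$, repeatedly select a pair $e$ and discard $\pi(e)$ and $\pi^{-1}(e)$. This produces $e_1,\dots,e_{km}$ with $A_{e_j}=B_{\pi(e_j)}=1$ for all $j$, such that the $2km$ pairs $e_j,\pi(e_j)$ are all distinct. Given the labels, indicators on distinct pairs are independent, and each has mean at most $ps$. A union bound over such families gives
\[
\P(N^+>3km)\le\binom{mn}{km}(ps)^{2km}\le\Bigl(\frac{3np^2s^2}{k}\Bigr)^{km}\le n^{-2m}.
\]
Summing over $\pi$ gives at most $\sum_{m\ge2}n^{-m}\le2n^{-2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Write $\Lambda=D+J$, and set
\[
\delta=\frac{\epsilon}{1+\epsilon},\qquad\theta=\log\frac4\delta,\qquad\eta=\frac{\delta}{24\theta},\qquad p_0=\frac\eta6\,\e^{-2/\eta},\qquad k=\lceil\eta\Lambda\rceil .
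\]
Condition \eqref{eq:cond} says that $\log n\le(1-\delta)\Lambda$. Since $nps^2\le2\Lambda$, we have $3np^2s^2/k\le6p/\eta\le\e^{-2/\eta}$. Since also $k\ge\eta\log n$, Lemma~\ref{lem:edges} applies. Define the weights
\[
u_i:=\exp\bigl(\theta(6k+1-\deg_H(i))-J\bigr),\qquad U:=\sum_{i=1}^nu_i .
\]

Condition on $(\sigma,\mu,A,B)$, and suppose that \eqref{eq:edges} holds. The noise vectors $z_i,w_i$ are independent of this conditioning. By Markov's inequality and Lemma~\ref{lem:gauss}, a given $\pi$ scores at least as high as $\id$ with conditional probability at most
\[
\e^{2\theta(N(\pi)-N(\id))}\,\e^{-J|M(\pi)|}\le\prod_{i\in M(\pi)}u_i .
\]
Each set $M$ of size $m$ equals $M(\pi)$ for at most $m!$ permutations, and $m!\sum_{|M|=m}\prod_{i\in M}u_i\le U^m$. So the conditional error probability is at most $\min\{1,\sum_{m\ge2}U^m\}\le2U$. Consequently
\begin{equation}\label{eq:err}
\P(\hat\pi_\theta\ne\id)\le2n^{-2}+2\,\E U .
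\end{equation}

It remains to bound $\E U$. Given $\sigma_i$ alone, the indicators $A_{\{i,j\}}B_{\{i,j\}}$ for $j\ne i$ are independent with mean $s^2(p+q)/2=D/n$. Hence $\deg_H(i)\sim\operatorname{Bin}(n-1,D/n)$, and
\[
\E\,\e^{-\theta\deg_H(i)}=\Bigl(1-\bigl(1-\tfrac\delta4\bigr)\tfrac Dn\Bigr)^{n-1}\le\exp\bigl(1-D+\tfrac\delta4D\bigr).
\]
Moreover, $\theta(6k+1)\le\frac\delta4\Lambda+7\theta$. Therefore
\[
\log\E U\le\log n-\Lambda+\tfrac\delta2\Lambda+7\theta+1\le-\tfrac\delta2\Lambda+7\theta+1\le-\tfrac\epsilon2\log n+7\theta+1 .
\]
With \eqref{eq:err}, this proves the theorem for $C=2\e^{7\theta+1}$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:imp}:\\ Impossibility of Exact Matching}

As in \cite{CK16,RS21,YC25}, we permute isolated nodes of $H$. The second-moment count of transpositions and the bound \eqref{eq:P2} follow \cite{DCK19}. For \eqref{eq:P1} we condition on one database and use a Gaussian tail bound, as in \cite{AG26}; see also \cite{WWXY22}.

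\begin{IEEEproof}[Proof of Theorem~\ref{thm:imp}]
Reveal $\sigma$ and $\mu$ to the estimator. The posterior probability of $\pi$ is then proportional to
\[
\ell(\pi)=\prod_eP_e(A_e,B_{\pi(e)})\prod_if(x_i-\sigma_i\mu,\ y_{\pi(i)}-\sigma_i\mu).
\]
Here $P_e$ is the law of $(A_e,B'_e)$ given $\sigma$, and $f(z,z')\propto\exp\bigl(2t\langle z,z'\rangle-\frac{\|z\|^2+\|z'\|^2}{2(1-\rho^2)}\bigr)$ is the density of a centered pair of attributes.

Let $K$ be the number of $\pi$ with $\ell(\pi)\ge\ell(\pi_*)$. If $K\ge r$, then $\pi_*$ has posterior mass at most $1/r$. The probability that an estimator is correct while its output has mass at most $1/r$ is at most $1/r$. So $\P(\hat\pi=\pi_*)\le\P(K<r)+1/r$ for every $r$, and it suffices to show that $K\to\infty$ in probability. For this we may take $\pi_*=\id$.

\emph{Isolated nodes.} By \eqref{eq:imp}, $D\le\log n$ and $n\e^{-D}\to\infty$. A node is isolated in $H$ with probability $(1-D/n)^{n-1}=(1+o(1))\e^{-D}$. Given $\sigma_i$ and $\sigma_j$, each other node is independently adjacent to neither $i$ nor $j$ with probability at most $1-2D/n+(ps^2)^2$. As $ps^2\le2D/n$, both $i$ and $j$ are isolated with probability at most $(1+o(1))\e^{-2D}$. By Chebyshev's inequality, $H$ has at least $n\e^{-D}/2$ isolated nodes with high probability. Some set $S$ of $h\ge n\e^{-D}/4$ of them then lies in one community. For CGMMs, let $S$ be the larger community.

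\emph{Transpositions.} Let $i,j\in S$ be distinct, and compare $\ell((i\,j))$ with $\ell(\id)$. For each other node $l$, the pairs $e=\{i,l\}$ and $e'=\{j,l\}$ have $P_e=P_{e'}$, and the transposition exchanges $B_e$ and $B_{e'}$. Neither pair is an edge of $H$. So the product of their two factors either stays the same or changes from $P_e(1,0)P_e(0,1)$ to $P_e(1,1)P_e(0,0)$, an increase of $p_e(1-p_e)s^2\ge0$. The attribute factor is multiplied by $\exp(-2t\langle x_i-x_j,y_i-y_j\rangle)$. Hence $K\ge Z$, where $Z$ counts the pairs $\{i,j\}\subset S$ for which the event
\[
F_{ij}:=\{\langle x_i-x_j,\ y_i-y_j\rangle\le0\}
\]
occurs.

\emph{Second moment.} Condition on $(\sigma,\mu,A,B)$. The common mean cancels in $F_{ij}$, so we may treat the attributes on $S$ as centered. Let $z\sim\mathcal N(0,I_d)$, and let $\bar\Phi$ be the standard Gaussian tail. Conditioning on $x_i-x_j$ gives
\begin{equation}\label{eq:P1}
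\P(F_{ij})=\E\,\bar\Phi\Bigl(\frac{\rho\|z\|}{\sqrt{1-\rho^2}}\Bigr)
\stackrel{(a)}{\ge}\frac{(1-\rho^2)^{d/2}}{12}\,\E\frac1{1+\rho\|z\|}
\stackrel{(b)}{\ge}\frac{\e^{-2J}}{12(1+\rho\sqrt d)} .
\end{equation}
Step $(a)$ uses \eqref{eq:tail} followed by the substitution $z\mapsto\sqrt{1-\rho^2}\,z$, and step $(b)$ is Jensen's inequality.

For distinct $i,j,l\in S$ and a permutation $\pi$ of these three nodes, let $g_\pi=\prod_{\nu\in\{i,j,l\}}f(x_\nu,y_{\pi(\nu)})$. On $F_{ij}\cap F_{il}$ we have $g_{\id}\le\sqrt{g_{(i\,j)}g_{(i\,l)}}$. Let $\gamma$ be the $3$-cycle $(i\,j)\circ(i\,l)$. Exchanging the integration variables $y_i,y_j$ and applying Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:P2}
\P(F_{ij}\cap F_{il})\le\int\sqrt{g_{(i\,j)}g_{(i\,l)}}=\int\sqrt{g_{\id}\,g_\gamma}=\E\,\e^{T(\gamma)-T(\id)}\le\e^{-3J}.
\end{equation}

Events on disjoint pairs are independent, so $\operatorname{Var}Z\le\E Z+h^3\e^{-3J}$. Put $\kappa=h\e^{-J}/(1+d\rho^2)$, which tends to infinity by \eqref{eq:imp}. By \eqref{eq:P1},
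\[
\E Z=\Omega(\kappa^2)\qquad\text{and}\qquad\frac{\operatorname{Var}Z}{(\E Z)^2}=O(\kappa^{-2}+\kappa^{-1}).
\]
Chebyshev's inequality now shows that $Z\to\infty$ in probability.
\end{IEEEproof}

\section{Proofs of Corollaries~\ref{cor:gmm} and~\ref{cor:csbm}:\\ Achievability of Exact Community Recovery}

This deduction is the one made in \cite{YC25}. It uses two published results for a single network with attributes $\sigma_i\mu+z_i$, where the $z_i$ are independent $\mathcal N(0,I_d)$ vectors. In each of the following cases, the labels can be recovered up to sign with high probability.
\begin{itemize}
\item Ndaoud \cite[Theorem 8]{Nda22}: only the attributes are observed, and $\|\mu\|^2\ge(1+\epsilon)\bigl(1+\sqrt{1+2d/(n\log n)}\bigr)\log n$ for a constant $\epsilon>0$.
\item Abbe, Fan and Wang \cite[Theorem 4.1]{AFW22}: the labels are uniform, $\mu$ is uniform on $\{\|\mu\|^2=R\}$, and $R^2/(R+d/n)=c\log n$. A conditionally independent SBM with edge probabilities $a\log n/n$ and $b\log n/n$ is also observed. The constants $a>b>0$ and $c>0$ satisfy $(\sqrt a-\sqrt b)^2+c>2$.
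\end{itemize}

\begin{IEEEproof}[Proof of Corollaries~\ref{cor:gmm} and~\ref{cor:csbm}]
Given $\sigma$ and $\mu$, the merged attributes $(x_i+y_{\pi_*(i)})/\sqrt{2(1+\rho)}$ are independent Gaussians with means $\sigma_i\sqrt{2/(1+\rho)}\,\mu$ and covariance $I_d$. The union graph, with indicators $\max\{A_e,B_{\pi_*(e)}\}$, is a conditionally independent SBM with edge probabilities $(2s-s^2)p$ and $(2s-s^2)q$. Under the stated hypotheses, the respective result above applies to these merged data. By Theorem~\ref{thm:gmm} or~\ref{thm:main}, merging along the estimated permutation produces the same data with probability $1-o(1)$.
\end{IEEEproof}

\section{Technical Tools}

Let $g\sim\mathcal N(0,1)$. For $\lambda\ge0$ and $u\in\R$, completing the square gives
\begin{equation}\label{eq:int}
\E\,\e^{-\lambda(g+u)^2/2}=(1+\lambda)^{-1/2}\exp\Bigl(-\frac{\lambda u^2}{2(1+\lambda)}\Bigr)\le(1+\lambda)^{-1/2}.
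\end{equation}
For $x\ge0$, integrating the density of $g$ over $[x,\,x+\frac1{1+x}]$ gives
\begin{equation}\label{eq:tail}
\bar\Phi(x)=\P(g\ge x)\ge\frac{\e^{-3/2}}{\sqrt{2\pi}}\cdot\frac{\e^{-x^2/2}}{1+x}\ge\frac{\e^{-x^2/2}}{12(1+x)} .
\end{equation}

\end{document}
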